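# Limits of variable transformations for the matrix logarithm: the double-exponential rate is optimal for mesh sizes $1/n$ but not under mesh halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Okayama and Setogawa compute the matrix logarithm by the double-exponential (DE) formula with mesh sizes $1/n$. For Hermitian positive definite matrices, their error with $M$ nodes is of order $\exp(-cM/\log M)$. It has long been asserted that no variable transformation improves this order, but the existing theory assumes analyticity in a strip. We consider all fixed nondecreasing transformations whose derivative is continuous and of bounded variation, and show that the answer depends on the mesh sizes.

Suppose that the accuracy must persist for all finer meshes $1/n$ and all longer truncation intervals. Then $c\le\pi^2/2$ for every such transformation and almost every Hermitian positive definite matrix. One explicit transformation attains this constant for every matrix with no eigenvalues on $(-\infty,0]$. If the mesh is only halved, the assertion is false. We construct a $C^\infty$ transformation, independent of the matrix, for which the trapezoidal rule then converges geometrically for all these matrices.

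## 1. Introduction

Throughout, $A$ is a square matrix with no eigenvalues on $(-\infty,0]$. Its principal logarithm has the representation [4, Theorem 11.1]
$$
\log(A)=(A-I)\int_0^1[I+t(A-I)]^{-1}\,dt. \tag{1.1}
$$
A quadrature formula with $M$ nodes reduces (1.1) to $M$ independent shifted linear systems. Gauss–Legendre quadrature converges geometrically, but it is slow for ill-conditioned matrices and its nodes are not nested. The alternative is to substitute $t=\phi(x)$ and apply the trapezoidal rule. The standard choice is the DE transformation of Takahasi and Mori [15],
$$
\phi_{\rm DE}(x)=\frac1{1+e^{-\pi\sinh x}} .
$$

Tatsuoka et al. [16] use a DE transformation on a fixed interval and halve the mesh. Their error decreases geometrically, but only down to the truncation error. Okayama and Setogawa [10] remove this floor by taking the mesh size $1/n$ and letting the interval grow with $n$. One of their algorithms selects an integer $n$ from an error bound, and the other doubles $n$ repeatedly. For Hermitian positive definite $A$ they prove the rate $\exp(-cM/\log M)$, with a constant $c$ that tends to zero as $\|\log(A)\|_2$ grows.

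Could a better transformation remove the factor $\log M$, or the dependence of $c$ on $A$? The accepted answer to the first question is no. Mori [8] describes the DE formula as optimal in the sense that no formula obtained by variable transformation has a faster order of convergence. The rigorous basis is the theory of Sugihara [14], which assumes that the transformed integrand is analytic in a strip.

We answer both questions without that assumption. We allow every fixed nondecreasing $\phi$ whose derivative is continuous and of bounded variation. In the first two results, an accuracy counts only if it persists when the integer $n$ is increased or the interval is enlarged (Definition 2.2).

1. **The DE order is the limit for mesh sizes $1/n$** (Theorem 3.1). For each $\phi$, we have $c\le\pi^2/2$ for almost every Hermitian positive definite matrix. A constant near $\pi^2/2$ on a non-null set of such matrices forces the decay of $\phi$ to be nearly double-exponential.
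2. **One transformation attains $\pi^2/2$ for every $A$** (Theorem 3.2). It is $\phi_{\rm DE}(x\log(e+x^2))$. Its decay is slightly faster than double-exponential, and this is necessary for a constant independent of $A$.
3. **The DE order is not the limit under mesh halving** (Theorem 4.1). There is a $C^\infty$ transformation, independent of $A$, for which the mesh sizes $2^{-k}$ give geometric convergence to $\log(A)$ for every $A$. For Hermitian positive definite $A$ with $L=\|\log(A)\|_2\le M^{1/4}$ and large $M$, the exponent is at least a constant times $M/(1+L^2)$.

The two ways of choosing $n$ in [10] thus have different limits. All results concern exact arithmetic.

Section 2 fixes the notation and reviews the earlier work. Section 3 treats the mesh sizes $1/n$, and Section 4 treats mesh halving. Section 5 contains concluding remarks. An auxiliary bound for analytic functions is proved in the appendix.

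## 2. The DE formula and the known results on its optimality

### 2.1. Idea of the approximation

**Definition 2.1.** A *transformation* is a nondecreasing $C^1$ function $\phi:\mathbb R\to[0,1]$ with $\phi(-\infty)=0$ and $\phi(\infty)=1$, such that $\phi'$ has bounded variation on $\mathbb R$.

The transformed integrand and its scalar version are
$$
F(x)=(A-I)[I+\phi(x)(A-I)]^{-1}\phi'(x),\qquad
f(x,\lambda)=\frac{(\lambda-1)\phi'(x)}{1+(\lambda-1)\phi(x)} .
$$
For a positive integer $n$ and $l<r$, put
$$
S_n^{l,r}(A)=\frac1n\sum_{l\le k/n\le r}F(k/n).
$$
The number of nodes differs from $n(r-l)$ by at most one.

**Definition 2.2.** The *guaranteed error* with $M$ nodes and the *rate constant* are
$$
\mathcal E_M(\phi,A)=\inf_{n(r-l)\le M}\ \sup_{n'\ge n,\ l'\le l,\ r'\ge r}\bigl\|\log(A)-S_{n'}^{l',r'}(A)\bigr\|_2,
$$
$$
c(\phi,A)=\liminf_{M\to\infty}\frac{\log M}{M}\,\log\frac1{\mathcal E_M(\phi,A)} .
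$$

The usual estimates consist of a discretization term that decreases with $n$ and a truncation term that decreases as the interval grows. Every such estimate bounds $\mathcal E_M$.

We identify $\lambda>0$ with a $1\times1$ matrix. If $\lambda$ is an eigenvalue of $A$, then $\log\lambda-S_n^{l,r}(\lambda)$ is an eigenvalue of the error matrix. Hence
$$
c(\phi,A)\le c(\phi,\lambda). \tag{2.1}
$$

To measure the decay of $\phi$, let $\ell(D)$, for $D\ge1$, be the length of the interval
$$
\{x:\ e^{-D}<\phi(x)<1-e^{-D}\}.
$$
Double-exponential decay corresponds to $\ell(D)\asymp\log D$, and faster decay gives a smaller $\ell$.

### 2.2. The error estimate of Okayama and Setogawa

Let $A\ne I$ be Hermitian positive definite, and put $L=\|\log(A)\|_2$. Define $d_*\in(0,\pi/2)$ by $L=\pi\cos^2d_*/\sin d_*$.

For $\phi_{\rm DE}$, the error of the infinite sum is $O(e^{-2\pi qd_*n})$ for each $q<1$ [10, Theorem 3.3]. The terms with $|k|>N$ contribute at most $\|A-A^{-1}\|_2\,e^{-\pi\sinh(N/n)}$ [10, Lemma 3.1]. The interval $[-\log M,\log M]$ therefore gives
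$$
c(\phi_{\rm DE},A)\ge\pi d_* .
$$
The right-hand side is asymptotic to $\pi^2/L$ as $L\to\infty$.

### 2.3. The optimality theory of Sugihara

Sugihara [14] considers integrands that are analytic in a strip $|\operatorname{Im}x|<d$ and dominated there by a nonvanishing analytic weight. If the weight decays like $\exp(-\beta e^{\gamma|x|})$, the trapezoidal rule has rate constant $\pi d\gamma$, and this is nearly optimal in the worst case. His nonexistence theorem states that $d\gamma\le\pi/2$.

Goda, Kazashi and Tanaka [2] sharpened the worst-case lower bounds. Slevinsky and Olver [13] and Kyoya and Tanaka [6] reach $d\gamma=\pi/2$ with conformal maps built from the singularities of the integrand. Thus the number $\pi^2/2$ is already known as the best constant within the strip setting.

That setting excludes every transformation with compactly supported derivative, such as the IMT transformation [5] and its iterates [9]. It also excludes all decay faster than double-exponential. Such transformations have been analyzed one at a time. Ooura's IMT-type formula [11] attains the DE order, but its transformation depends on the number of nodes.

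## 3. The limit of the convergence rate for mesh sizes $1/n$

### 3.1. Main results

**Theorem 3.1.** *Let $\phi$ be a transformation and let $c>0$. Suppose that $\{\lambda>0:c(\phi,\lambda)>c\}$ is not a Lebesgue null set. Then $c<\pi^2/2$, and there is a constant $C$ such that*
$$
(\log D)^{2c/\pi^2}\le\ell(D)\le C\log D\qquad\text{for all large }D. \tag{3.1}
$$
*In particular, there is a null set $Z_\phi$ such that $c(\phi,A)\le\pi^2/2$ whenever $A$ has an eigenvalue in $(0,\infty)\setminus Z_\phi$.*

**Theorem 3.2.** *(i) For $p\ge1$, let $\phi_p=\phi_{\rm DE}\circ\sigma_p$, where*
$$
\sigma_p(x)=x(1+x^2)^{(p-1)/2}\log(e+x^2).
$$
*Then $c(\phi_p,A)\ge\pi^2/(2p)$ for every $A$, and $c(\phi_p,\lambda)=\pi^2/(2p)$ for almost every $\lambda>0$.*

*(ii) If a transformation satisfies $\inf_{\lambda>0}c(\phi,\lambda)>0$, then $\ell(D)=o(\log D)$.*

Thus $\phi_1$ is optimal, and the exponent in (3.1) is sharp. Table 1 lists some consequences.

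*Table 1. Rate constants of several transformations.*

| Transformation | Order of $\ell(D)$ | $c(\phi,\lambda)$ for almost every $\lambda>0$ |
|---|---|---|
| $1/(1+e^{-x})$ | $D$ | $0$ |
| $(1+\operatorname{erf}x)/2$ | $\sqrt D$ | $0$ |
| $\phi_{\rm DE}(x)$ | $\log D$ | between $\pi d_*$ and $\pi^2/2$ |
| $\phi_1(x)$ | $\log D/\log\log D$ | $\pi^2/2$ |
| $\phi_{\rm DE}(x^3)$ | $(\log D)^{1/3}$ | at most $\pi^2/6$ |
| $\phi_{\rm DE}(\sinh x)$ | $\log\log D$ | $0$ |
| $\phi'$ compactly supported | $1$ | $0$ |

**Remark 3.1.** An exceptional set cannot be avoided. Given $\lambda_0\neq1$, choose $\phi$ so that $f(x,\lambda_0)=(\log\lambda_0)\max\{0,1-|x|\}$. Then the rule is exact at $\lambda_0$ for every $n$.

For the proofs, put
$$
\delta_n(\lambda)=\frac1n\sum_{k\in\mathbb Z}f(k/n,\lambda)-\log\lambda,\qquad
a_n(\lambda)=\int_{\mathbb R}f(x,\lambda)\cos(2\pi nx)\,dx .
$$
The function $f(\cdot,\lambda)$ is continuous, integrable and of bounded variation. So the series converges, and $\delta_n$ is continuous on $(0,\infty)$. For $s\ge2$, put
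$$
T(s)=e^s/s^2,\qquad Y(s)=\ell(T(s)).
$$
The function $Y$ is positive and nondecreasing.

### 3.2. Evaluation of the discretization error

We first bound $\delta_n$ from above in terms of the rate constant.

**Lemma 3.3.** *Let $\lambda>0$, $\lambda\ne1$, and $c(\phi,\lambda)>c>0$. Then, for all large $n$,*
$$
|\delta_n(\lambda)|\le\exp\bigl(-cn\min\{Y(s),s^2\}/s\bigr),\qquad s=\log n. \tag{3.2}
$$

*Proof.* Put $M=n\min\{Y(s),s^2\}$, so that $\log M\sim s$. For large $n$ there are $\nu,l,r$ with $\nu(r-l)\le M$ for which the supremum in Definition 2.2 is at most $\varepsilon=e^{-cM/s}$.

Letting $n'\to\infty$ shows that the integral of $f$ outside $[l,r]$ is at most $\varepsilon$ in modulus. Now $f$ has constant sign and $|f|\ge\phi'|\lambda-1|/\max\{1,\lambda\}$. Also $M/s\ge Y(2)n/s$, which is much larger than $T(s)=n/s^2$. Hence $\phi(l)+1-\phi(r)\le e^{-T(s)}$ for large $n$.

It follows that $r-l\ge Y(s)$, and so $\nu\le n$. Take $n'=n$, and let $l'\to-\infty$ and $r'\to\infty$. ∎

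The gaps between the nodes give a bound from below.

**Lemma 3.4.** *Let $J\subset(0,\infty)\setminus\{1\}$ be a compact interval, and let $K\subset J$ be compact with measure $|K|>0$. Then, for all large $n$,*
$$
\max_{\lambda\in K}|\delta_n(\lambda)|\ge\exp(-Cn/\|\phi'\|_\infty),
$$
*where $C$ depends only on $J$ and on a positive lower bound for $|K|$.*

*Proof.* Let $\nu_n$ be the measure with masses $\phi'(k/n)/n$ at the nodes $\phi(k/n)$, minus Lebesgue measure on $[0,1]$. Its total variation is at most $3$ for large $n$, and
$$
h(\lambda):=\frac{\delta_n(\lambda)}{\lambda-1}=\int_0^1\frac{d\nu_n(t)}{1+(\lambda-1)t}.
$$
Suppose that $|\delta_n|\le\varepsilon\le1$ on $K$.

Fix a smooth Jordan domain $V$ that contains $J$ and the disk $|\lambda-1|\le1/2$, and whose closure avoids $(-\infty,0]$. Then $h$ is analytic in $V$ and bounded there by a constant depending only on $V$.

Let $U$ be the Green potential in $V$ of Lebesgue measure on $K$. It is continuous and bounded by a constant depending on $J$. On the disk, it is at least a constant times $|K|$. The maximum principle on $V\setminus K$ gives
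$$
\log|h|\le C+(U/\max U)\log\varepsilon .
$$
So $|h|\le C\varepsilon^\omega$ on the disk, where $\omega>0$ has the dependence stated for $C$.

By Cauchy's estimate, $|\int t^k\,d\nu_n|\le C2^k\varepsilon^\omega$. A polynomial $P$ with $|P|\le1$ on $[0,1]$ is bounded by $18^{\deg P}$ on $|t|=4$, by Bernstein's lemma. Hence
$$
\Bigl|\int P\,d\nu_n\Bigr|\le C\,18^{\deg P}\varepsilon^\omega . \tag{3.3}
$$

Consider the two grid points next to a maximum point of $\phi'$. For large $n$, they give an interval $(t_1-\eta,t_1+\eta)\subset(0,1)$ without nodes, where $\eta=\|\phi'\|_\infty/(4n)$. Let $N$ be the least odd integer with $N\eta\ge5$, and put
$$
P(t)=(\eta^2-v^2)\Bigl(\frac{\sin(N\arcsin v)}{Nv}\Bigr)^4,\qquad v=t-t_1 .
$$
This is a polynomial of degree less than $4N$. It satisfies $|P|\le1$ on $[0,1]$ and $P\le0$ at all nodes.

The quotient in parentheses has modulus at most $\min\{1,1/(N|v|)\}$, and it is at least $2/\pi$ for $|v|\le1/N$. Therefore
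$$
-\int P\,d\nu_n\ge\int_0^1P\,dt\ge\Bigl(\frac2\pi\Bigr)^4\frac{\eta^2}{N}-\frac8{3N^3}\ge\frac1{N^3}.
$$
Comparison with (3.3) proves the lemma. ∎

### 3.3. Evaluation of the Fourier coefficients

Recovering Fourier coefficients from trapezoidal errors by Möbius inversion is classical; see Lyness [7]. Rahman and Schmeisser [12] derived regularity of an integrand from the speed of the trapezoidal rule. The following step is where all integers $n$ are needed.

**Lemma 3.5.** *For $\lambda>0$ and $n\ge1$, we have $2a_n(\lambda)=\sum_{j\ge1}\mu(j)\delta_{jn}(\lambda)$, where $\mu$ is the Möbius function.*

*Proof.* Let $\psi(x)=x-\lfloor x\rfloor-1/2$ for $x\notin\mathbb Z$, and $\psi=0$ on $\mathbb Z$. Euler's summation formula gives $\delta_n=n^{-1}\int\psi(nx)\,df(x)$. Davenport [1] proved that
$$
\sum_{j\ge1}\frac{\mu(j)}j\psi(jx)=-\frac1\pi\sin2\pi x ,
$$
with uniform convergence on $\mathbb R$. Hence $\sum_j\mu(j)\delta_{jn}=-(\pi n)^{-1}\int\sin(2\pi nx)\,df(x)$. Integration by parts shows that this equals $2a_n$. ∎

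The $a_n$ are only the cosine coefficients of the periodization of $f$. Their decay alone does not make $f$ analytic, so Sugihara's nonexistence theorem cannot be applied. The next lemma replaces it. Its proof is given in Section 3.6.

**Lemma 3.6.** *Let $K\subset(0,\infty)$ be compact with $|K|>0$, and let $c>0$ and $s_0\ge2$. Assume that $Y(s)=O(s)$ and*
$$
|a_n(\lambda)|\le\exp\bigl(-cnY(\log n)/\log n\bigr)\qquad(\lambda\in K,\ n\ge e^{s_0}). \tag{3.4}
$$
*Put $\rho(s)=\inf\{Y(\tau)/\tau:s_0\le\tau\le s\}$. Then, for each integer $P\ge2$ and all sufficiently large $s$,*
$$
Y(s)+3\ge\frac{2c}{\pi^2}\Bigl(1-\frac1P\Bigr)\frac sP\sum_{i=2}^P\rho\Bigl(\frac{is}P\Bigr). \tag{3.5}
$$

### 3.4. Proof of Theorem 3.1

The hypothesis also holds with some $c'>c$ in place of $c$. By Lemma 3.3, the corresponding set, apart from the point $1$, is covered by countably many compact sets of the following kind. Each lies in an interval $J$ as in Lemma 3.4, and on it (3.2) holds with $c'$ for all $n$ beyond a fixed index. One of these sets, say $K$, has positive measure.

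Lemma 3.4 gives $\min\{Y(s),s^2\}=O(s)$ for $s=\log n$. Since $Y$ is monotone,
$$
Y(s)=O(s). \tag{3.6}
$$
Thus the minimum in (3.2) equals $Y(s)$ for large $n$.

Put $Z=c'nY(\log n)/\log n$. For $n\ge8$ we have $j/\log(jn)\ge\sqrt j/\log n$. Lemma 3.5 then gives, on $K$ and for large $n$,
$$
|a_n|\le\frac12\sum_{j\ge1}e^{-Z\sqrt j}\le e^{-Z}.
$$
So Lemma 3.6 applies with $c'$ and with every large $s_0$.

First, $Y(s)\to\infty$. Indeed, $\rho(s)\ge Y(s_0)/s$, so for each $P$ and large $s$,
$$
Y(s)+3\ge\frac{c'}{\pi^2}Y(s_0)\sum_{i=2}^P\frac1i .
$$

Next, put $\beta=\min\{1,2c/\pi^2\}$. We claim that $Y(s)/s^\beta\to\infty$. Suppose instead that its lower limit $\Lambda$ is finite, and fix $\epsilon\in(0,1)$. Then there are a large $s_0$ and arbitrarily large $s$ such that
$$
Y(\tau)/\tau^\beta\ge(1-\epsilon)Y(s)/s^\beta\qquad(s_0\le\tau\le s).
$$
For $\Lambda>0$, this follows from the definition of the lower limit. For $\Lambda=0$, take near-minimizers of $Y(\tau)/\tau^\beta$ on $[s_0,S]$ and let $S\to\infty$.

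Since $\beta\le1$, we obtain $\rho(\tau)\ge(1-\epsilon)Y(s)s^{-\beta}\tau^{\beta-1}$ for $s_0\le\tau\le s$. By (3.5),
$$
Y(s)+3\ge Y(s)\cdot\frac{2c'}{\pi^2}(1-\epsilon)\Bigl(1-\frac1P\Bigr)\frac1P\sum_{i=2}^P\Bigl(\frac iP\Bigr)^{\beta-1}.
$$
As $\epsilon\to0$ and $P\to\infty$, the factor multiplying $Y(s)$ tends to $2c'/(\pi^2\beta)>1$. Fixing $\epsilon$ and $P$ so that it exceeds $1$ contradicts $Y(s)\to\infty$. This proves the claim.

The claim and (3.6) give $\beta<1$. Hence $c<\pi^2/2$ and $\beta=2c/\pi^2$. Since $\log T(s)\sim s$, we obtain (3.1). The last assertion follows by taking $c=\pi^2/2$ and using (2.1). ∎

### 3.5. Proof of Theorem 3.2

*Part (i).* Let $F_{\rm DE}$ be the integrand for $\phi_{\rm DE}$, and write $\sigma=\sigma_p$. Then $F=(F_{\rm DE}\circ\sigma)\sigma'$, where
$$
F_{\rm DE}(z)=(A-I)(A+e^{-\pi\sinh z}I)^{-1}\frac{\pi\cosh z}{1+e^{\pi\sinh z}} .
$$

Fix $0<d'<d<\pi/2$. For $|\operatorname{Im}z|\le d$, we have $|\operatorname{Re}\sinh z|\ge|\sinh\operatorname{Re}z|\cos d$. This fact and compactness give $R,\gamma>0$ and $d_1\in(0,d)$ such that $F_{\rm DE}$ is analytic, with $\|F_{\rm DE}(z)\|_2\le C\exp(-\gamma e^{|\operatorname{Re}z|})$, on
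$$
\Omega=\{|\operatorname{Im}z|\le d_1\}\cup\{|\operatorname{Re}z|\ge R,\ |\operatorname{Im}z|\le d\}.
$$

The function $\sigma$ is odd and analytic in $|\operatorname{Im}x|<1$. It satisfies $|\sigma''(x+iy)|\le C\sigma'(x)$ for real $x$ and $|y|\le1/2$. As $X\to\infty$,
$$
\sigma'(X)\to\infty,\qquad \max_{|x|\le X+1}\sigma'(x)\sim\sigma'(X),\qquad X\sigma'(X)\sim p\,\sigma(X).
$$

Put $b=d'/\sigma'(X)$, which tends to $0$. For $|x|\le X+1$ and $|y|\le b$,
$$
|\sigma(x+iy)-\sigma(x)|\le(1+o(1))\,b\,\sigma'(x).
$$
For large $X$, this is at most $d$, and it is at most $d_1$ wherever $|\sigma(x)|\le R+2$. So $\sigma$ maps this rectangle into $\Omega$. After decreasing $\gamma$, we have
$$
\|F(x+iy)\|_2\le C\exp(-\gamma e^{|\sigma(x)|})
$$
on the rectangle and on the real axis, with constants independent of $X$.

Given $n'$, choose $X'\in[X,X+1]$ with $n'X'\in\mathbb Z+\frac12$. Let $\Gamma_\pm$ be the upper and lower halves of the boundary of $[-X',X']\times[-b,b]$, both running from $-X'$ to $X'$. The residue theorem gives
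$$
\frac1{n'}\sum_{|k|<n'X'}F\Bigl(\frac k{n'}\Bigr)-\int_{-X'}^{X'}F\,dx
=\int_{\Gamma_+}\frac{F(z)\,dz}{e^{-2\pi in'z}-1}+\int_{\Gamma_-}\frac{F(z)\,dz}{e^{2\pi in'z}-1}.
$$
The kernels are bounded by $1/2$ on the vertical sides and by $1/(e^{2\pi n'b}-1)$ on the horizontal sides. The tails of the sum and of the integral beyond $\pm X$ are bounded by the majorant above. Therefore, for $n'\ge n$ and $[l',r']\supset[-X,X]$,
$$
\|\log(A)-S_{n'}^{l',r'}(A)\|_2\le\frac C{e^{2\pi nb}-1}+C\exp\bigl(-\tfrac12\gamma e^{\sigma(X)}\bigr).
$$

Choose $\sigma(X)=\log M$ and $n=\lfloor M/(2X)\rfloor$. The second term is $Ce^{-\gamma M/2}$, and
$$
2\pi nb\sim\frac{\pi d'M}{X\sigma'(X)}\sim\frac{\pi d'M}{p\log M}.
$$
Letting $d'\to\pi/2$ proves the lower bound for $c(\phi_p,A)$. Since $\ell(D)=O((\log D)^{1/p})$, Theorem 3.1 gives the reverse inequality for almost every $\lambda$.

*Part (ii).* Let $c(\phi,\lambda)>c>0$ for all $\lambda>0$. Theorem 3.1 gives $Y(s)=O(s)$. For $\lambda_0>0$, consider the transformation
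$$
\tilde\phi=\frac{\lambda_0\phi}{1+(\lambda_0-1)\phi}.
$$
We have $1+(\lambda-1)\tilde\phi=\{1+(\lambda_0\lambda-1)\phi\}/\{1+(\lambda_0-1)\phi\}$. So the discretization error of $\tilde\phi$ at $\lambda$ is $\delta_n(\lambda_0\lambda)-\delta_n(\lambda_0)$.

By Lemma 3.3, this error is at most $2\exp(-cnY(\log n)/\log n)$ for large $n$. The bound is uniform on some compact $K\subset[2,3]$ with $|K|\ge1/2$. Lemma 3.4 applied to $\tilde\phi$ yields
$$
\limsup_{s\to\infty}\frac{Y(s)}s\le\frac{C}{c\,\|\tilde\phi'\|_\infty}
$$
with an absolute constant $C$.

Given $x$ with $0<\phi(x)<1$, choose $\lambda_0$ so that $\tilde\phi(x)=1/2$. Then $4\tilde\phi'(x)$ equals the derivative of $\log(\phi/(1-\phi))$ at $x$. That function increases by about $2D$ over an interval of length $\ell(D)=O(\log D)$, so its derivative is unbounded. Hence $Y(s)=o(s)$. ∎

### 3.6. Proof of Lemma 3.6

The idea is to exponentiate the integrated periodization of $f$. The result is nearly a rational function of $\lambda$ of low degree at one parameter value, and a monomial of higher degree at another. A determinant distinguishes these cases. The decay (3.4) limits how fast the determinant can change, as in the classical arguments for quasi-analytic classes.

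Below, $s$ is large, and $C$ denotes constants independent of $s$.

*Step 1: a determinant.* Put $j=\lceil Y(s)\rceil+2$, so that $j\le Y(s)+3\le Cs$. Divide $K$ into $2j$ consecutive parts of equal measure. This gives points $\lambda_1,\dots,\lambda_{2j}\in K$ at mutual distances at least $|K|/(2j)$. For a function $g$ on these points, let $\Delta[g]$ be the determinant with rows
$$
\bigl(1,\lambda_\nu,\dots,\lambda_\nu^{j-1},\ g(\lambda_\nu),\lambda_\nu g(\lambda_\nu),\dots,\lambda_\nu^{j-1}g(\lambda_\nu)\bigr),\qquad 1\le\nu\le2j .
$$
It has three properties.

- (a) If $|g|,|\tilde g|\le e^{Cs}$, then $|\Delta[g]|\le e^{Cs^2}$ and $|\Delta[g]-\Delta[\tilde g]|\le e^{Cs^2}\max|g-\tilde g|$.
- (b) If $g$ is a quotient of two polynomials of degree less than $j$, then $\Delta[g]=0$.
- (c) For $g(\lambda)=\lambda^j$, it is a Vandermonde determinant, so $|\Delta[g]|\ge(|K|/2j)^{j(2j-1)}\ge e^{-s^3}$.

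*Step 2: a family of functions.* For $x\ge0$, define $R(x,\lambda)>0$ by
$$
\log R(x,\lambda)=\sum_{k\in\mathbb Z}\int_{k-x/2}^{k+x/2}f(\xi,\lambda)\,d\xi=\int_{\mathbb R}N_x(\xi)f(\xi,\lambda)\,d\xi .
$$
Here $N_x(\xi)\le x+1$ is the number of integers $k$ with $|\xi-k|<x/2$. The Fourier series of $N_x$ converges boundedly, which gives
$$
\log R(x,\lambda)=x\log\lambda+\frac2\pi\sum_{n\ge1}\frac{a_n(\lambda)}n\sin\pi nx . \tag{3.7}
$$
Put $H(x)=\Delta[R(x,\cdot)]$. Since $R(j,\lambda)=\lambda^j$, property (c) gives
$$
|H(j)|\ge e^{-s^3}. \tag{3.8}
$$

Let $(l,r)$ be the interval that defines $\ell(T(s))=Y(s)$, and let $0\le x\le1$. Restricting $f$ to $(l,r)$ changes $\log R$ by at most $Ce^{-T(s)}$. It turns $R$ into a product of factors
$$
\frac{1+(\lambda-1)\phi(\xi')}{1+(\lambda-1)\phi(\xi)},
$$
one for each integer $k\in(l-x/2,r+x/2)$. There are fewer than $Y(s)+2\le j$ such integers. By (a) and (b),
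$$
|H(x)|\le e^{-T(s)/2}\qquad(0\le x\le1). \tag{3.9}
$$

*Step 3: analytic approximations.* For $1\le i\le P$, put $s_i=is/P$ and $b_i=c\rho(s_i)/\pi$. Note that $0<b_i\le c\rho(s_0)/\pi$. Let $H_i$ be the entire function obtained from $H$ by keeping only the terms $n\le e^{s_i}$ in (3.7).

By (3.4) and $Y\ge Y(2)$, the omitted terms sum to at most $e^{-2T(s_i)}$ for real $x$. Since $T(s_i)$ is much larger than $s^2$, property (a) gives
$$
|H-H_i|\le e^{-T(s_i)}\qquad\text{on }[0,j+1]. \tag{3.10}
$$

For $|\operatorname{Im}x|\le b_i$ and $e^{s_0}\le n\le e^{s_i}$, condition (3.4) gives $|a_n\sin\pi nx|\le1$. The terms with $n<e^{s_0}$ are bounded. So the truncated sum in (3.7) is $O(s)$, and
$$
|H_i|\le B:=e^{Cs^2}\qquad\text{on }[0,j+1]\times[-b_i,b_i]. \tag{3.11}
$$

*Step 4: propagation.* Put $u_P=1$ and
$$
u_{i-1}=\min\Bigl\{j,\ u_i+\frac{2b_i}\pi\Bigl(1-\frac1P\Bigr)\frac sP\Bigr\}\qquad(2\le i\le P).
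$$
We show by downward induction that $|H|\le e^{-T(s_i)/2}$ on $[0,u_i]$. The case $i=P$ is (3.9).

Assume the bound for some $i\ge2$. By (3.10), $|H_i/B|\le e^{-T(s_i)/2}$ on $[u_i-1,u_i]$. By (3.11) and Lemma A.1, on $[u_i,u_{i-1}]$ we have
$$
-\log|H_i/B|\ge\frac{\gamma_0}2T(s_i)\,e^{-(1-1/P)s/P}\ge\frac{\gamma_0}8e^{s/P^2}\,T(s_{i-1}).
$$
For large $s$, this and (3.10) give the bound for $i-1$.

Thus $|H|\le e^{-T(s/P)/2}<e^{-s^3}$ on $[0,u_1]$. By (3.8), $u_1<j$, so the minimum in the recursion never equals $j$. Summing the increments and using $j\le Y(s)+3$ gives (3.5). ∎

## 4. A transformation with geometric convergence under mesh halving

### 4.1. Idea of the construction

For a transformation that is constant outside $[0,1]$, no truncation is needed. Put
$$
S_n(A)=\frac1n\sum_{k=1}^{n-1}F\Bigl(\frac kn\Bigr),\qquad\text{so that}\qquad
S_{2n}(A)=\frac12S_n(A)+\frac1{2n}\sum_{k=1}^nF\Bigl(\frac{2k-1}{2n}\Bigr).
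$$
This is the update used in [16]. It reuses every earlier evaluation.

**Theorem 4.1.** *There are a $C^\infty$ transformation $\phi$, constant on $(-\infty,0]$ and on $[1,\infty)$, and absolute constants $\theta>0$ and $n_0$, such that the following hold for every power of two $n\ge n_0$.*

*(i) The rule with nodes $\phi(k/n)$ and weights $\phi'(k/n)/n$ is exact on $[0,1]$ for polynomials of degree at most $\theta n$. Consequently, for every $A$ there are $C,\gamma>0$, independent of $n$, with*
$$
\|\log(A)-S_n(A)\|_2\le Ce^{-\gamma n}.
$$

*(ii) If $A$ is Hermitian positive definite and $L=\|\log(A)\|_2\le n^{1/4}$, then*
$$
\|\log(A)-S_n(A)\|_2\le3L\exp\Bigl(-\frac{\theta n}{1+4L^2}\Bigr).
$$

We start from the IMT-type transformation
$$
\phi_0(x)=\frac1{1+e^{\cot\pi x}}\qquad(0<x<1),
$$
extended by $0$ and $1$, and seek $\phi(x)=\phi_0(x+Q(x))$ with $Q$ periodic. At each halving, we add a small trigonometric polynomial to $Q$. It changes the weights of the new nodes only, and makes the rule exact on a space $\mathcal R_n$ of rational functions. As in Nash's iteration, the main point is that each correction disturbs the later levels very little.

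Let $k_n=\lceil n^{1/4}\rceil$ and $m_k=\lceil\theta n/(1+k^2)\rceil$. The space $\mathcal R_n$ is spanned over $\mathbb R$ by the polynomials of degree at most $m_0$ and the functions
$$
\{1+(e^k-1)t\}^{-i},\qquad 0<|k|\le k_n,\quad1\le i\le m_k .
$$
We use the norm $\|g\|_1=\int_0^1|g|\,dt$. For $g\in\mathcal R_n$, let $w_g$ be the $1$-periodic extension of $g(\phi_0(x))\phi_0'(x)$ from $[0,1]$. It is a $C^\infty$ function.

### 4.2. Evaluation of the Fourier coefficients

**Lemma 4.2.** *There is an absolute constant $\theta>0$ such that, for each $s>0$,*
$$
\sup_{g\in\mathcal R_n,\ \|g\|_1=1}\ \sum_{|j|>n/16}|\hat w_g(j)|=O(n^{-s})\qquad(n\to\infty).
$$

*Proof.* Assume $\theta\le1$. Put $z=e^u=t/(1-t)$ and $G(u)=g(t)\,dt/du$. Then $\int_{\mathbb R}|G|\,du=1$ and
$$
\hat w_g(j)=\int_{\mathbb R}G(u)e^{-2\pi ijx(u)}\,du,\qquad x(u)=\frac12+\frac{\arctan u}\pi .
$$
The function $G$ is rational in $z$ and vanishes at $z=0$ and $z=\infty$. Its poles are at $z=-e^{-k}$ for $|k|\le k_n$, with orders at most $m_k+2$.

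We use the Bernstein–Walsh argument. Multiply $G$ by $\prod_k\tanh((u+k-i\pi)/4)^{m_k+2}$, and apply the maximum principle in the strip $0<\operatorname{Im}u<2\pi$. With $\|G\|=\max_{\mathbb R}|G|$, this gives
$$
\log\frac{|G(v+iy)|}{\|G\|}\le\sum_{|k|\le k_n}(m_k+2)\operatorname{artanh}\frac{\sin(y/2)}{\cosh((v+k)/2)}\qquad(0\le y\le2\pi). \tag{4.1}
$$

For $0\le y\le1$, each inverse hyperbolic tangent is at most $2ye^{-|v+k|/2}$. Since $G$ is real on $\mathbb R$, there is an absolute constant $C_1\ge1$ with
$$
|G(v+iy)|\le C\|G\|\exp\Bigl(\frac{C_1\theta n|y|}{1+v^2}\Bigr)\qquad(|y|\le1). \tag{4.2}
$$
We fix $\theta=1/(32C_1)$. Cauchy's estimate gives $|G'|\le Cn\|G\|$ on $\mathbb R$. Together with $\int|G|\,du=1$, this implies $\|G\|\le Cn$.

For $|v|=v_0:=k_n+2\log n$, the right-hand side of (4.1) is bounded, because $\sum(m_k+2)\le Cn$. Schwarz's lemma at $z=0$ and $z=\infty$ then gives, for large $n$,
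$$
|G(v+iy)|\le Cne^{v_0-|v|}\le Cne^{-|v|/2}\qquad(|v|\ge n^{1/3}). \tag{4.3}
$$

Let $|j|>n/16$. Move the path of integration to
$$
y=-\frac{\operatorname{sign}j}2\min\Bigl\{1,\frac{1+v^2}{1+n^{2/3}}\Bigr\}.
$$
For $|y|\le1/2$, the number $\operatorname{Im}\arctan(v+iy)$ has the sign of $y$ and modulus at least $|y|/(2+2v^2)$. Hence, on the new path,
$$
|e^{-2\pi ijx(u)}|\le\exp\bigl(-|j||y|/(1+v^2)\bigr).
$$

For $|v|\le n^{1/3}$, (4.2) and $C_1\theta n\le|j|/2$ bound the integrand by $Cn\exp(-|j|/(4+4n^{2/3}))$. For $|v|\ge n^{1/3}$, (4.3) bounds it by $Cn\exp(-|v|/2-|j|/(2+2v^2))$.

Both parts of the integral are therefore at most $Cn^2\exp(-\gamma|j|^{1/3})$, with an absolute $\gamma>0$. Summation over $j$ completes the proof. ∎

### 4.3. The correction step

All trigonometric polynomials below are real and have period $1$. For $s\ge64$, put
$$
\eta_n=\frac{3s\log n}{4\pi n},\qquad\text{so that}\qquad e^{2\pi n\eta_n}=n^{3s/2}.
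$$

**Lemma 4.3.** *Let $s\ge64$, and let $n$ be even and sufficiently large, depending only on $s$. Let $Q$ be a trigonometric polynomial with $Q(0)=0$ and $|Q'|\le1/2$ in the strip $|\operatorname{Im}x|\le\eta_n$. Then there is a trigonometric polynomial $q_n$ of degree at most $9n/8$, determined by $Q$ and $n$ alone, with the following properties.*

1. *$q_n=0$ on $\frac1n\mathbb Z$, and $q_n'=0$ on $\frac2n\mathbb Z$.*
2. *$\|q_n'\|_\infty\le n^{-s-1}$.*
3. *For $\phi_0(x+Q(x)+q_n(x))$, the rule with mesh size $1/n$ is exact on $\mathcal R_n$.*

*Proof.* Constants may depend on $s$. Put $x_k=k/n$. The error before the correction is the linear functional
$$
E(g)=\frac1n\sum_{k=0}^{n-1}w_g(x_k+Q(x_k))(1+Q'(x_k))-\int_0^1g\,dt .
$$

Let $\|g\|_1=1$, and let $\tilde w$ be the Fourier partial sum of $w_g$ over $|j|\le n/16$. Then $|\hat w_g(j)|\le1$, and $\|w_g-\tilde w\|_\infty\le n^{-2s}$ by Lemma 4.2.

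In the strip we have $|\operatorname{Im}(x+Q(x))|\le3\eta_n/2$. So the periodic entire function $W(x)=\tilde w(x+Q(x))$ is bounded there by $n^{1+9s/64}$. The $j$th Fourier coefficients of $W$ and of $W\cdot(1+Q')$ are therefore at most
$$
2n^{1+9s/64}e^{-2\pi\eta_n|j|}. \tag{4.4}
$$
The mean of $W\cdot(1+Q')$ is $\int_0^1g\,dt$. Its trapezoidal error is the sum of the coefficients at the nonzero multiples of $n$. Hence
$$
|E(g)|\le Cn^{1-87s/64}+Cn^{-2s}\le Cn^{-s-22}. \tag{4.5}
$$

For trigonometric polynomials $\alpha$ of degree at most $n/8$, define
$$
B(\alpha,g)=\frac1n\sum_{0<k<n,\ k\text{ odd}}\alpha(x_k)\,w_g(x_k+Q(x_k)).
$$
Let $\alpha_g$ be the Fourier partial sum of $W$ over $|j|\le n/8$. By (4.4), $\|W-\alpha_g\|_\infty\le Cn^{2-3s/64}\le C/n$. Thus
$$
w_g(x+Q(x))=\alpha_g(x)+O(1/n).
$$
The left-hand side has $L^1(0,1)$ norm at least $2/3$, so $\|\alpha_g\|_{L^2}\ge1/2$ for large $n$. The midpoint rule with $n/2$ points integrates $\alpha_g^2$ exactly. Therefore
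$$
B(\alpha_g,g)\ge\tfrac12\bigl(\|\alpha_g\|_{L^2}^2-C\|\alpha_g\|_{L^2}/n\bigr)\ge\tfrac15\|\alpha_g\|_{L^2}.
$$

It follows that $\sup_{\|\alpha\|_{L^2}\le1}B(\alpha,g)\ge\|g\|_1/5$ for every $g\in\mathcal R_n$. By the separation theorem, each linear functional on $\mathcal R_n$ of norm at most $1/5$ equals $B(\alpha,\cdot)$ for some $\alpha$ with $\|\alpha\|_{L^2}\le1$.

Let $\alpha$ be the solution of $B(\alpha,\cdot)=-E$ with least $L^2$ norm. It does not depend on $s$. By (4.5), $\|\alpha\|_\infty\le Cn^{-s-21}$. Set
$$
q_n(x)=\frac{\alpha(x)\chi(nx)}n,\qquad\chi(v)=\frac{\sin2\pi v}{4\pi}-\frac{\sin\pi v}{2\pi}.
$$

At an integer $k$, we have $\chi(k)=0$, while $\chi'(k)$ is $1$ for odd $k$ and $0$ for even $k$. This gives property 1. It also shows that adding $q_n$ leaves the nodes unchanged and adds $B(\alpha,g)$ to the rule, which gives property 3. Property 2 follows from Bernstein's inequality. ∎

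### 4.4. Proof of Theorem 4.1

*Construction.* Let $n$ and $\nu$ run over powers of two, starting from a large $n_0$. We define $q_n$ by applying Lemma 4.3 with $s=64$ to
$$
Q_n=\sum_{n_0\le\nu\le n/2}q_\nu .
$$
We must check the hypothesis of that lemma. Suppose that $\|q_\nu'\|_\infty\le\nu^{-s}$ and $\nu\le n/2$. Since $(\log n)/n\le(\log2\nu)/(2\nu)$, in the strip $|\operatorname{Im}x|\le\eta_n$ we have
$$
|q_\nu'(x)|\le\nu^{-s}e^{2\pi\eta_n\cdot9\nu/8}\le\nu^{-s}(2\nu)^{27s/32}. \tag{4.6}
$$
For large $n_0$, the sum of these bounds over $\nu\ge n_0$ is at most $1/4$. So the construction continues indefinitely. The sum $Q=\sum q_\nu$ satisfies $Q(0)=0$ and $|Q'|\le1/4$ on $\mathbb R$.

*Smoothness.* Suppose that $\|q_\nu'\|_\infty\le\nu^{-s}$ for all large $\nu$, where $s\ge64$. By (4.6), the terms beyond a fixed index contribute at most $1/8$ to $|Q_n'|$ in the strip for this $s$. The finitely many other terms contribute at most $1/4+o(1)$, because $\eta_n\to0$.

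Hence Lemma 4.3 applies with this $s$ for large $n$, and gives $\|q_n'\|_\infty\le n^{-s-1}$. By induction, $\|q_n'\|_\infty$ decays faster than every power of $n$. Bernstein's inequality shows that $Q\in C^\infty$. So $\phi(x)=\phi_0(x+Q(x))$ is a $C^\infty$ transformation that is constant outside $[0,1]$.

*Exactness.* By property 1, the corrections after $q_n$ vanish on $\frac1n\mathbb Z$ together with their first derivatives. The rule for $\phi$ with mesh size $1/n$ is therefore exact on $\mathcal R_n$. Its weights are nonnegative and sum to one.

The integrand in (1.1) is analytic near $[0,1]$. Its polynomial approximations of degree $m_0\ge\theta n$ thus converge geometrically, which proves (i).

*The bound (ii).* By unitary diagonalization, it suffices to treat an eigenvalue $\lambda$. Let $k$ be an integer nearest to $\log\lambda$. Then $|k|\le k_n$ and $|k|\le2L$. Put
$$
g_\lambda(t)=\frac{\lambda-1}{1+(\lambda-1)t},\qquad
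\varrho(t)=\frac{1-t-e^kt}{1-t+e^kt},\qquad
\xi=\frac{\lambda-e^k}{\lambda+e^k}.
$$
We have $|\varrho|\le1$ on $[0,1]$ and $|\xi|\le\tanh(1/4)<1/4$.

The function $\tilde g=g_\lambda\{1-(\xi\varrho)^{m_k}\}$ belongs to $\mathcal R_n$. This is clear if $\xi=0$ or $\lambda=1$. Otherwise, $\xi\varrho=1$ at the pole of $g_\lambda$, so that pole cancels.

On $[0,1]$ we have $|g_\lambda-\tilde g|\le\epsilon|g_\lambda|$, where $\epsilon=4^{-m_k}\le1/4$. Since $g_\lambda$ has constant sign and the rule is exact for $\tilde g$,
$$
|S_n(\lambda)-\log\lambda|\le\epsilon\bigl(|S_n(\lambda)|+|\log\lambda|\bigr).
$$
Hence $|S_n(\lambda)-\log\lambda|\le3\epsilon|\log\lambda|$. Finally, $m_k\ge\theta n/(1+4L^2)$, which gives (ii). ∎

## 5. Concluding remarks

We examined the optimality of the DE formula among all transformations in the sense of Definition 2.1. When the accuracy must persist for all finer meshes $1/n$ and all longer intervals, the order $\exp(-cM/\log M)$ cannot be improved for almost any Hermitian positive definite matrix. The best constant is then $\pi^2/2$, and $\phi_1$ attains it for every $A$. When the mesh is only halved, a fixed smooth transformation gives geometric convergence with no truncation error and no information about $A$.

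The two results are consistent. The transformation of Theorem 4.1 has bounded $\ell$, so its rate constant is zero for almost every $\lambda>0$ by Theorem 3.1. Its accuracy at the powers of two does not extend to all other integers.

The scope of the results is limited in two ways:

- Theorem 3.1 concerns the guaranteed error. It does not rule out cancellation between the discretization and truncation errors for specially chosen intervals. It also does not apply to transformations that change with $M$, or to rules of another form, such as Gauss–Legendre quadrature and the contour integrals of [3].
- Theorems 3.2 and 4.1 are asymptotic. We have not optimized $\theta$ or $n_0$, studied rounding errors, or run numerical experiments. We do not claim a gain over $\phi_{\rm DE}$ in double precision.

It remains open which sets of mesh sizes, between the powers of two and all integers, admit geometric convergence.

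## Appendix A. An auxiliary bound for analytic functions in a rectangle

The following form of the two-constants theorem was used in Section 3.6.

**Lemma A.1.** *Let $0<b\le b_0$, $u\le v$ and $T>0$. Let $g$ be analytic near the rectangle $[u-1,v+1]\times[-b,b]$, with $|g|\le1$ on the rectangle and $|g|\le e^{-T}$ on $[u-1,u]$. Then*
$$
|g(x)|\le\exp\bigl(-\gamma_0Te^{-\pi(x-u)/(2b)}\bigr)\qquad(u\le x\le v),
$$
*where $\gamma_0>0$ depends only on $b_0$.*

*Proof.* Use the variable $\xi+iy=(x-u)/b$, and put $a=1/b_0$ and $V=(v-u)/b$. Then $|g|\le1$ on $[-a,V+a]\times[-1,1]$, and $|g|\le e^{-T}$ on $[-a,0]$.

Let $\omega$ be the harmonic measure of the slit $[-a,0]$ in the slit rectangle $(-a,a)\times(-1,1)$. Then $-\log|g|\ge T\omega$ there. The function $\omega(iy)$ is continuous and positive for $|y|<1$. By Hopf's lemma at $y=\pm1$, we have $\omega(iy)\ge\gamma_1\cos(\pi y/2)$, where $\gamma_1>0$ depends only on $a$.

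The minimum principle on $[0,V+a]\times[-1,1]$ now gives
$$
-\log|g|\ge\gamma_1T\cos\frac{\pi y}2\cdot\frac{\sinh(\pi(V+a-\xi)/2)}{\sinh(\pi(V+a)/2)} .
$$
For $0\le\xi\le V$, the last quotient is at least $(1-e^{-\pi a})e^{-\pi\xi/2}$. Taking $y=0$ proves the lemma. ∎
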